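# Exposing Colluding Neighbors in Average Consensus with Trusted Isolation: A Filling Length Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far detection by neighbors can protect average consensus when misbehaving nodes are adjacent and collude. We consider deterministic algorithms without signatures on a known undirected broadcast network with reliable links and trusted isolation. To each coalition we attach a filling length $\lambda$. Consider algorithms that run the linear iteration until a node flags a neighbor, and whose first flags are correct for every coalition. We prove that their optimal worst-case delay from a violation to the first flag is exactly $\lambda-1$, and that one walk-based cross-checking (WCC) algorithm attains it. The delay is finite exactly when the links overheard by normal nodes connect the network and generate the fundamental group of its clique complex. Otherwise, if the normal nodes are connected, the coalition can steer them to any value without being flagged. We then allow arbitrary update rules and promise that the coalition is one of five given sets. It is undecidable whether some algorithm can guarantee either the exact average or the exposure of a misbehaving node. On solvable instances with $N$ nodes, the time needed for exposure or accuracy $1/(3N)$ is bounded by no computable function of $N$.

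## 1 INTRODUCTION

Average consensus underlies many methods for distributed estimation, control and optimization. Its standard linear iteration is fragile, since one node that departs from the update rule can choose the limit. Defenses fall into two main categories.

The first category filters extreme values, as in the W-MSR algorithm [2]. Under a robustness condition on the graph, the normal nodes agree on a value within the range of their initial states. The average is generally lost, and no culprit is named.

The second category identifies misbehaving nodes. With at most $f$ of them, observer-based methods succeed generically on $(2f+1)$-connected networks [3], [4]. Two-hop methods instead let every node quote the states it has heard, so that its neighbors can check its update. Zheng *et al.* [1] combine these checks with isolation and compensation to recover the average. They need no bound on the number of misbehaving nodes, but their detection guarantee [1, Lemma 2] assumes that no two are adjacent. Yuan and Ishii [5], [6] allow adjacent attackers. With trusted sharing of detections, their two-hop algorithm detects an adjacent pair if and only if the pair has a normal common neighbor [5, Lemma 8].

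That condition is tight for one algorithm. It does not tell us whether richer messages can expose other coalitions, or how quickly. We answer both questions for deterministic algorithms on known networks with reliable links and trusted isolation. Our contributions are as follows.

- **An algorithm.** WCC exposes a member of any coalition of finite filling length $\lambda$ within $\lambda-1$ steps of a violation. The condition of [5] is the case $\lambda=1$. On chordal networks and triangulated plane networks, WCC handles coalitions of any size, provided the normal nodes form a connected dominating set.
- **A matching lower bound.** No choice of messages saves even one step, for any graph or coalition. This holds for algorithms that keep the linear iteration until a neighbor is flagged and whose first flags are correct for every coalition.
- **A barrier for arbitrary algorithms.** We construct networks with five candidate coalitions for which it is undecidable whether "exact average or exposure" can be guaranteed. The time required on the solvable instances has no computable bound in the network size.

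Several ingredients come from earlier work. Simulation on a covering graph is the method of Fischer, Lynch and Merritt [7], used under local broadcast in [8]. The closest work in technique is by Chalopin, Godard and Naudin [9]. They use covers of the clique complex to characterize fault-free exploration of anonymous graphs, and show that universal exploration has no computable move bound. Filling length is adapted from geometric group theory [10], and "correct or expose" is known in cryptography as identifiable abort [11]. Undecidability is known for asynchronous tasks [12], [13], and for synchronous Byzantine tasks when the task is part of the input [14]. Here the system is synchronous, the task is always averaging, and only the network and the suspects vary.

Section 2 gives the model, and Section 3 presents WCC. Section 4 proves the upper and lower bounds. Section 5 works through two small examples, and Section 6 concludes.

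*Notation:* A walk $\gamma=(v_0,\dots,v_l)$ is a sequence of successively adjacent nodes, of length $|\gamma|=l\ge0$. Its last node is $e(\gamma)$ and its reversal is $\gamma^{-1}$. We write $i\gamma$ and $\gamma v$ for prepending and appending a node, and $\gamma\delta$ for concatenation. A set is dominating if every node outside it has a neighbor in it.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Network Model

The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes, known to every node. Node $i$ has neighbor set $\mathcal N_i$, and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. The misbehaving nodes form a *coalition* $\mathcal V_m\ne\mathcal V$. All other nodes are normal.

An edge $uv$ is *witnessed* if $u,v\in\mathcal N_j^+$ for some normal node $j$. Thus it has a normal endpoint, or its endpoints have a normal common neighbor. Let $\mathcal G_w$ be the graph on $\mathcal V$ formed by the witnessed edges.

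### 2.2 Consensus Algorithms

The nominal iteration is

$$x_i(k+1)=\sum_{v\in\mathcal N_i^+}w_{iv}x_v(k).\tag{1}$$

Here $W=[w_{iv}]$ is symmetric and stochastic, and $w_{iv}>0$ exactly when $v\in\mathcal N_i^+$. If all nodes follow (1), all states converge to $\bar x=\frac1N\sum_vx_v(0)$.

### 2.3 Information Set and Misbehavior Model

At time $k$, node $i$ broadcasts an information set $\Psi_i(k)$, and all its neighbors receive it. The *view* of $i$ at time $k$ consists of $x_i(0)$ and the messages it has received through time $k$.

An algorithm is a deterministic rule for each node. It computes $\Psi_i(0)$ from $x_i(0)$. From the view at time $k$, it decides which nodes to *flag* at time $k$ and computes $\Psi_i(k+1)$. Message size and computation are unrestricted. Messages carry no signatures.

**Assumption 1.** Misbehaving nodes know the algorithm, the initial states and all past messages. They follow the algorithm at time $0$. Afterwards each may broadcast anything, but all its neighbors receive the same message.

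**Assumption 2.** A flag raised by a normal node is announced to all nodes before the next broadcast. Misbehaving nodes cannot produce such announcements.

Honesty at time $0$ fixes the meaning of $\bar x$. Assumption 2 formalizes trusted isolation, as in [1, Assumption 3] and [5, Assumption 7]. We study each execution up to and including the first time a normal node raises a flag.

### 2.4 Problem of Interest

An algorithm is *sound for* $\mathcal V_m$ if, in every execution with that coalition, the first flags name only misbehaving nodes. It is *sound* if this holds for every coalition.

An algorithm is *detection-based* if $\Psi_i(k)$ contains $x_i(k)$, nodes flag only neighbors, and normal nodes follow (1) until the first flag. This is the architecture of [1], where a normal node adds compensation only after detecting misbehavior.

A *violation* occurs at time $k\ge1$ if some broadcast state $x_i(k)$ is missing or differs from the value that (1) assigns to the states broadcast at time $k-1$. The *exposure delay* for $\mathcal V_m$ is the least $d\ge0$ such that, in every execution with a violation at any time $k$, a flag is raised by time $k+d$. It is infinite if there is no such $d$. A finite delay implies that every execution without flags converges to $\bar x$.

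Our first problem is to find the smallest exposure delay of a sound detection-based algorithm.

Our second problem drops the architecture and weakens soundness. Let $\mathcal F$ be a given list of coalitions, and let $x(0)\in\{0,1\}^N$. Consider algorithms that may use any update rule, may flag any node, and are sound for each member of $\mathcal F$. Such an algorithm

- is *accountable* if, for every $\mathcal V_m\in\mathcal F$, all normal states converge to $\bar x$ in every execution without flags;
- *answers by time* $T$ if, for every $\mathcal V_m\in\mathcal F$, in every execution without flags through time $T$, each normal node then outputs a number within $1/(3N)$ of $\bar x$.

We ask when such algorithms exist and how large $T$ must be.

## 3 DETECTION DESIGN

The idea is to relay each state along many walks and to require agreement between copies whose routes differ by one triangle. A false quotation then forces further false quotations, until one of them crosses a witnessed edge.

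### 3.1 Filling Length

We use three moves on walks, each allowed in both directions.

- **M1:** replace a segment $(u,v,u)$ by $(u)$.
- **M2:** replace a segment $(u,v,w)$ by $(u,w)$, if $uw\in\mathcal E$.
- **M3:** delete the first node, if the first edge is witnessed.

Write $\gamma\approx_L\gamma'$ if these moves turn $\gamma$ into $\gamma'$ through walks of length at most $L$. Write $\gamma\sim_L\gamma'$ if M1 and M2 suffice. We allow $L=\infty$. Every move preserves the last node and remains valid when a node is appended to both walks.

The *filling length* of the coalition is

$$\lambda=\min\{L\ge1:\ (u,v)\approx_L(v)\text{ for every walk }(u,v)\},\tag{2}$$

with $\lambda=\infty$ if no finite $L$ works. For $L=1$ only M3 is available. Hence $\lambda=1$ exactly when every edge is witnessed, which is the condition of [5]. The coalitions of [1] satisfy it.

### 3.2 Detection Strategies and WCC Algorithm

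Fix a depth $h\in\{1,2,\dots,\infty\}$. For $|\gamma|\le h$ and $t\ge0$, the first node of $\gamma$ broadcasts a number $y(\gamma;t)$ at time $t+|\gamma|$. This number is its copy of $x_{e(\gamma)}(t)$, relayed backwards along $\gamma$. The entry $y((i);t)$ is the state $x_i(t)$. A normal node $i$ relays faithfully:

$$y(i\delta;t)=y(\delta;t).\tag{3}$$

At each time $k\ge1$, a normal node $j$ applies the following tests to the entries just broadcast by each neighbor $i$.

- *Detection Strategy I:* Check (3) for every $\delta$ that starts in $\mathcal N_i\cap\mathcal N_j^+$.
- *Detection Strategy II:* Check that
$$x_i(k)=w_{ii}x_i(k-1)+\sum_{v\in\mathcal N_i}w_{iv}\,y((i,v);k-1).$$
- *Detection Strategy III:* For each new entry $y(\gamma;t)$, check that $y(\gamma;t)=y(\gamma';t)$ whenever one move M1 or M2 shortens $\gamma$ to $\gamma'$.

Node $j$ has sent or received every number in these tests. For $h=1$, Strategies I and II are the checks of [1], with the common-neighbor comparison of [5]. Strategy III is the additional test.

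**Algorithm 1 (WCC, at node $j$ and time $k$).**

1. If $k\ge1$, compute $x_j(k)$ by (1) and the relayed entries by (3).
2. Broadcast $y(\gamma;k-|\gamma|)$ for all $\gamma$ starting at $j$ with $|\gamma|\le\min\{h,k\}$.
3. Flag every neighbor whose message is missing, is malformed, or fails one of the tests.

With maximum degree $\Delta$, a message has at most $\sum_{l\le\min\{h,k\}}\Delta^l$ entries.

## 4 PERFORMANCE ANALYSIS

We first bound the delay of WCC and determine when it is finite. We then prove the matching lower bound. Finally, we treat arbitrary algorithms.

### 4.1 Analysis of WCC

**Lemma 1.** *Under Assumptions 1–2, if no flag is raised before time $k$, then the time-$k$ message of every normal node satisfies Strategies I–III. In particular, WCC is sound.*

*Proof.* Let $i$ be normal. Strategies I and II hold by (1) and (3). For Strategy III, write $\gamma=i\delta$ and omit $t$ from the notation. Let $u$ be the first node of $\delta$. It broadcast $y(\delta)$ at time $k-1$, and $i$ did not flag it.

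If the shortened segment lies within $\delta$, then $\gamma'=i\delta'$, where $\delta'$ is a shortening of $\delta$. Strategy III, applied by $i$ to $u$, gives $y(\delta)=y(\delta')$. By (3), $y(\gamma)=y(\gamma')$.

Otherwise the segment consists of the first three nodes of $\gamma$. Then $\delta=u\zeta$, where $\zeta$ starts in $\mathcal N_u\cap\mathcal N_i^+$. Strategy I, applied by $i$ to $u$, gives $y(\delta)=y(\zeta)$. We have $\gamma'=\zeta$ for M1 and $\gamma'=i\zeta$ for M2. In both cases $y(\gamma')=y(\zeta)=y(\gamma)$. ∎

**Theorem 1.** *Under Assumptions 1–2, if $\lambda$ is finite and $h\ge\lambda$, then the exposure delay of WCC is at most $\lambda-1$.*

*Proof.* Let $t=k-1$, and suppose that no flag is raised through time $t+\lambda$. We show that there is no violation at time $k$.

Take an edge $uv$ and a sequence of moves realizing $(u,v)\approx_\lambda(v)$. The first node of the walk changes at least once, and it changes only through M3. Hence every first node in the sequence is an endpoint of a witnessed edge. It is therefore normal or has a normal neighbor. Its messages through time $t+\lambda$ are well formed and satisfy Strategies II and III, by Lemma 1 or by the absence of flags.

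Consequently, each move M1 or M2 in the sequence preserves $y(\cdot\,;t)$. A move M3 relates $i\delta$ to $\delta$, where the first edge of $i\delta$ is witnessed by a normal node $j$. It preserves $y(\cdot\,;t)$ by (3) if $j=i$, and by Strategy I otherwise.

Thus $y((u,v);t)=x_v(t)$ for all adjacent $u,v$. Strategy II now gives (1) at every node. ∎

The *clique complex* $X$ of $\mathcal G$ has a simplex for every clique. By the edge-path theorem [15, Section 3.6], two walks are homotopic in $X$ with fixed endpoints if and only if they are related by $\sim_\infty$.

**Lemma 2.** *The filling length is finite if and only if $\mathcal G_w$ is connected and $\pi_1(\mathcal G_w)\to\pi_1(X)$ is surjective.*

*Proof.* By induction on the number of moves, $\gamma\approx_\infty\gamma'$ implies $\gamma\sim_\infty\beta\gamma'$ for some walk $\beta$ in $\mathcal G_w$. So if $\lambda<\infty$, each edge is homotopic to a walk in $\mathcal G_w$ with the same endpoints. Both conditions follow.

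Conversely, close an edge $(u,v)$ into a loop by a path in $\mathcal G_w$. By surjectivity, the loop is homotopic to one in $\mathcal G_w$. Hence $(u,v)\sim_\infty\beta$ for a walk $\beta$ in $\mathcal G_w$, and M3 reduces $\beta$ to $(v)$. There are finitely many edges, so $\lambda<\infty$. ∎

**Corollary 1.** *Let $\mathcal G$ be chordal, or a plane graph whose bounded faces are triangles. If $\mathcal G_w$ is connected, then $\lambda\le N-1$. This holds in particular when the normal nodes form a connected dominating set.*

*Proof.* For an edge $uv$, take a simple path $\beta$ from $u$ to $v$ in $\mathcal G_w$. Move M3 reduces it to $(v)$. It therefore suffices to turn any simple path $\beta$ from $u$ to $v$ into $(u,v)$ by moves M2 that keep it simple. Assume $|\beta|\ge2$.

In a chordal graph, take a shortest subpath of length at least two whose ends are adjacent. It closes an induced cycle, which must be a triangle. Thus M2 shortens $\beta$, and we repeat.

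In the plane case, take a shortest subpath $\beta'$ of length at least two whose ends are joined by an edge in the closed disc bounded by $\beta$ and $uv$. Let $pq$ be the first edge of $\beta'$, and let $pqz$ be the adjacent face inside the disc. If $z\notin\beta'$, then $z$ lies strictly inside the disc, and we insert it between $p$ and $q$. If $z\in\beta'$, minimality forces $\beta'=(p,q,z)$, and we delete $q$. Either move keeps the path simple and reduces the number of enclosed faces. ∎

### 4.2 Lower Bound for Detection-Based Algorithms

The coalition will simulate a copy of node $e(\gamma)$ for each walk $\gamma$. Fix any algorithm, a bound $L\le\infty$, and a real function $\varphi$ on walks of length at most $L$.

For $|\gamma|+t\le L$, define $M(\gamma,t)$ recursively. It is the message that $e(\gamma)$ would broadcast at time $t$ if its initial state were $\varphi(\gamma)$, it had received $M(\gamma v,l)$ from each neighbor $v$ at each time $l<t$, and nothing had been announced. Where the algorithm leaves a message unspecified, we fix an extension of its rule. For $|\gamma|+t+1\le L$, the corresponding view is

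$$H(\gamma,t)=\big(\varphi(\gamma);\ M(\gamma v,l),\ v\in\mathcal N_{e(\gamma)},\ l\le t\big).$$

**Lemma 3.** *Let $\equiv$ be either $\sim$ or $\approx$, and let $\varphi$ be constant on the classes of $\equiv_L$. If $\gamma\equiv_{L-t}\gamma'$, then $M(\gamma,t)=M(\gamma',t)$. If $\gamma\equiv_{L-t-1}\gamma'$, then $H(\gamma,t)=H(\gamma',t)$.*

*Proof.* Use induction on $t$. If $\gamma\equiv_{L-t}\gamma'$, the walks have the same last node and the same value of $\varphi$. Also $\gamma v\equiv_{L-l}\gamma'v$ for every neighbor $v$ and every $l<t$. The two messages are therefore computed from the same data. The second statement follows by applying the first to $\gamma v$ and $\gamma'v$. ∎

**Lemma 4.** *Suppose that the algorithm is sound and flags only neighbors, and that $\varphi$ is constant on the classes of $\sim_L$. Then no view $H(\gamma,t)$ with $|\gamma|+t+1\le L$ causes a flag.*

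*Proof.* Take a counterexample with $t$ minimal, in which $i=e(\gamma)$ flags $u$. Consider an execution in which only $i$ and $u$ are normal, with initial states $\varphi(\gamma)$ and $\varphi(\gamma u)$. The other nodes behave as follows.

- Each $v\in\mathcal N_i\setminus\{u\}$ broadcasts $M(\gamma v,l)$ at times $l\le t$.
- Each $v\in\mathcal N_u\setminus\mathcal N_i^+$ broadcasts $M(\gamma uv,l)$ at times $l<t$.

Initial states are chosen to match these messages at time $0$. All remaining behavior is arbitrary, subject to Assumption 1.

For $l<t$ we have $|\gamma|+2\le L-l$. Lemma 3 gives $M(\gamma ui,l)=M(\gamma,l)$, and $M(\gamma uv,l)=M(\gamma v,l)$ for every common neighbor $v$ of $i$ and $u$.

By induction on $l$, nodes $i$ and $u$ broadcast $M(\gamma,l)$ and $M(\gamma u,l)$ for $l\le t$. Indeed, at each time $l<t$ their views are $H(\gamma,l)$ and $H(\gamma u,l)$, and these cause no flag by minimality of $t$. At time $t$, node $i$ has view $H(\gamma,t)$ and flags the normal node $u$. This contradicts soundness. ∎

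**Theorem 2.** *Under Assumptions 1–2, fix any sound detection-based algorithm, any coalition and any $x(0)$.*

*(a) If $\lambda\ge2$, the coalition can commit a violation at time $1$ such that no flag is raised before time $\lambda$. Consequently, for every coalition the optimal exposure delay is exactly $\lambda-1$, and WCC with $h=\infty$ attains it.*

*(b) If $\lambda=\infty$ and the normal nodes induce a connected graph, then for every $x^*\in\mathbb R$ the coalition can make all normal states converge to $x^*$ without any flag.*

*Proof.* (a) Put $L=\lambda-1$ and fix $a\in\mathbb R$. Define

$$\varphi(\gamma)=\begin{cases}x_{e(\gamma)}(0),&\gamma\approx_L(e(\gamma)),\\ x_{e(\gamma)}(0)+a,&\text{otherwise.}\end{cases}\tag{4}$$

This function is constant on the classes of $\approx_L$. Each misbehaving node $v$ broadcasts $M((v),t)$ at times $t\le L$. Its message at time $0$ is the honest one.

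For every witnessed edge $iv$, Lemma 3 gives

$$M((i,v),l)=M((v),l),\qquad l<L.\tag{5}$$

All edges at a normal node $j$ are witnessed. By induction, using (5) and Lemma 4, node $j$ has view $H((j),t)$ and raises no flag at each time $t<L$. It broadcasts $M((j),t)$ for $t\le L$.

Suppose that $L$ is finite and a normal node $j$ flags a neighbor $i$ at time $L$. Consider a second execution in which only $j$ and $i$ are normal, with unchanged initial states.

- Each $v\in\mathcal N_j\setminus\{i\}$ broadcasts $M((v),l)$ for $l\le L$.
- Each $v\in\mathcal N_i\setminus\mathcal N_j^+$ broadcasts $M((i,v),l)$ for $l<L$.

For $v\in\mathcal N_i\cap\mathcal N_j^+$, the edge $iv$ is witnessed by $j$ in the original execution, so (5) applies. By induction, $i$ and $j$ have views $H((i),l)$ and $H((j),l)$ for $l<L$, and they raise no flags at those times. Node $i$ therefore broadcasts $M((i),l)$ for all $l\le L$. At time $L$, node $j$ has the same view as in the original execution and flags the normal node $i$. This contradicts soundness. Thus there is no flag before time $\lambda$.

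By (2), some walk $(u,v)$ is not related to $(v)$ by $\approx_L$. The state in $M((u),1)$ equals

$$(Wx(0))_u+a\sum_{v\in\mathcal N_u:\ (u,v)\not\approx_L(v)}w_{uv}.$$

For $a\ne0$ this is a violation at time $1$. Hence the delay is at least $\lambda-1$, a bound that is trivial for $\lambda=1$. Lemma 1 and Theorem 1 give equality.

(b) Use the same attack with $L=\infty$. Form a graph on the classes $[\gamma]$ of $\approx_\infty$ by joining $[\gamma]$ to $[\gamma v]$ for each $v\in\mathcal N_i$, where $i=e(\gamma)$. Give this edge weight $w_{iv}$, and give $[\gamma]$ a loop of weight $w_{ii}$. The resulting matrix $\widetilde W$ is well defined and stochastic. It is symmetric because $[\gamma vi]=[\gamma]$.

The state in $M(\gamma,k)$ is $(\widetilde W^k\varphi)([\gamma])$. Call the $N$ classes $[(v)]$ *trivial*. For normal $j$, (4) gives

$$x_j(k)=(W^kx(0))_j+a\,q_j(k),$$

where $q_j(k)$ is the probability that the Markov chain $\widetilde W$, started at $[(j)]$, is in a nontrivial class at time $k$.

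The normal nodes are connected through witnessed edges, so their trivial classes lie in one component $C$. This component contains a nontrivial class. Otherwise $[(u,v)]=[(v)]$ whenever $[(u)]\in C$. Connectivity of $\mathcal G$ would extend this to every edge, giving $\lambda<\infty$.

On $C$ the chain is irreducible and aperiodic, and counting measure is invariant. Its transition probabilities tend to $1/|C|$ if $C$ is finite, and to $0$ otherwise. There are finitely many trivial classes, so in both cases $q_j(k)\to q>0$, with $q$ independent of $j$. Choose $a=(x^*-\bar x)/q$. ∎

**Remark 1.** Theorem 2 concerns naming a culprit. A normal node may see that the data are inconsistent and still be unable to blame a particular neighbor. The proof uses soundness for every coalition. Prior knowledge, such as the bound $f$ in [3], can help, and the next subsection allows it.

**Remark 2.** Theorems 1 and 2 concern the first flag. After isolation, the remaining nodes can restart from their initial states, but the filling length may have increased. Suppose that $uv$ is unwitnessed and that all misbehaving nodes except $u$ and $v$ have been removed. Then $uv$ lies in no triangle. Every move preserves the signed number of traversals of $uv$, so the new filling length is infinite. Beyond the common-neighbor condition, our guarantee is therefore that an attack costs the coalition a member. We do not claim recovery of the average after arbitrary sequences of isolations.

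### 4.3 Lower Bound for Arbitrary Algorithms

We use the following consequence of the Adian–Rabin theorem [16]: no algorithm decides whether a finite presentation defines the trivial group.

**Lemma 5.** *From a finite presentation of a group $\Gamma$ one can compute a connected graph $\mathcal G$, a node $r$, and coalitions $F_1,\dots,F_5$ not containing $r$, such that:*

1. *$\pi_1(X)\cong\Gamma$.*
2. *Each $\mathcal V\setminus F_s$ is connected and dominating.*
3. *For any two nodes, some $F_s$ contains neither.*
4. *For each $s$, every closed walk whose edges all have an endpoint outside $F_s$ is null-homotopic in $X$.*

*Proof.* We may assume that there is a generator and that no relator is empty. For each generator $g$, add a generator $\bar g$ and the relator $g\bar g$, and replace $g^{-1}$ by $\bar g$. Now all relators are positive words, and every generator occurs in one.

*The graph.* For each generator take an oriented cycle of length $11$ through $r$, with positions $0,\dots,10$ and with $r$ at position $0$. The cycles are otherwise disjoint. Call their union the *rose*.

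For each relator of length $\ell$, take a cylindrical grid of nodes $(z,p)$, with levels $z=0,\dots,11$ and columns $p\in\mathbb Z_{11\ell}$. Identify $(0,p)$ with the rose node reached after $p$ steps of reading the relator from $r$. This node has position $p\bmod11$. Collapse level $11$ to one node, the apex of this grid.

Filling the unit squares, of which the top ones degenerate to triangles, gives a complex $P$. It is a subdivision of the presentation complex, so $\pi_1(P)\cong\Gamma$. Let $\mathcal G$ join any two distinct corners of a square. We regard each diagonal as drawn inside its square.

*Property 1.* Level $0$ of a grid never backtracks, and the rose has girth $11$. Hence any four consecutive nodes at level $0$ are distinct and induce a path. The identifications thus create no additional triangles, and every triangle of $\mathcal G$ lies in one square. Therefore each move M2 is a homotopy in $P$. Conversely, M2 replaces a diagonal by two sides and pushes a walk across any square. Walks are thus homotopic in $X$ exactly when they are homotopic in $P$.

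*The coalitions.* For $s=1,\dots,5$, put $c=2s-1$. Let $F_s$ consist of the nodes $(z,p)$, in all grids, such that

$$\big(z\in\{c,c+1\}\text{ and }p\ne0\big)\quad\text{or}\quad\big(z<c\text{ and }p\bmod11\in\{c,c+1\}\big).$$

This is consistent with the identifications, and $r\notin F_s$.

*Property 3.* A node satisfies the first alternative for at most one $s$, and the second for at most one $s$. Two nodes therefore meet at most four of the five coalitions.

*Property 2.* Call the nodes outside $F_s$ normal. A normal node below level $c$ reaches the rose down its column, and then reaches $r$ along its cycle while avoiding positions $c$ and $c+1$. Column $0$ is normal and joins $r$ to the apex. Nodes above level $c+1$ reach the apex up their columns. This proves connectivity.

A member of $F_s$ at level $c+1$ has a normal neighbor above it. At level $c$, one of its three lower neighbors is normal. Below level $c$, its left or right neighbor is normal. This proves domination.

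*Property 4.* Let $P_s\subseteq P$ be the union of:

- the tree obtained from the rose by deleting, from each cycle, the edge between positions $c$ and $c+1$;
- the squares between levels $0$ and $c$ that lie over edges of this tree;
- in each grid, all squares above level $c+1$, and the two squares between levels $c$ and $c+1$ that touch column $0$.

The first two parts deformation retract vertically onto the tree. In each grid, the third part is a disc that meets them in a two-edge path. Hence $P_s$ is contractible.

An edge of $\mathcal G$ not contained in $P_s$ is of one of two kinds. Either it joins columns congruent to $c$ and $c+1$ modulo $11$ at levels at most $c$, or it joins levels $c$ and $c+1$ and has no endpoint in column $0$. In both cases its two endpoints lie in $F_s$. Every closed walk in Property 4 therefore lies in $P_s$ and is null-homotopic. ∎

Fix such an instance, and let $\mathcal F=\{F_1,\dots,F_5\}$. By Property 2, for each $s$ we can compute a spanning tree whose edges all have an endpoint outside $F_s$. Let $\tau_s(v)$ be its path from $r$ to $v$. By Property 4, there is an integer $B\ge N$ such that

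$$\tau_s(j)v\sim_B\tau_s(v)\qquad\text{for all }s,\ j\notin F_s,\ v\in\mathcal N_j.\tag{6}$$

For finite $B$, condition (6) is a finite check. Trying successive integers therefore computes such a $B$, whether or not $\Gamma$ is trivial.

**Lemma 6.** *Under Assumptions 1–2, if an algorithm answers by time $T$, then*

$$\tau_s(v)\sim_L\tau_1(v)\quad\text{for all }s,v,\qquad\text{where }L=2N(T+1)+B+T.\tag{7}$$

*If an accountable algorithm exists, the same relations hold with $L=\infty$.*

*Proof.* For the second statement, take $T=L=\infty$ below and omit all length restrictions.

Suppose that $\tau_{s_0}(v_0)\not\sim_L\tau_1(v_0)$. Let $\varphi$ be the indicator of the $\sim_L$-class of $\tau_1(v_0)$, and define $M$ and $H$ as in Section 4.2.

For a closed walk $\alpha$ at $r$ with $|\alpha|\le2N(T+1)$, define an execution $E(s,\alpha)$ through time $T$. Its coalition is $F_s$, and each node $v$ has initial state $\varphi(\alpha\tau_s(v))$. Each $v\in F_s$ broadcasts $M(\alpha\tau_s(v),t)$ at time $t$.

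By (6) and Lemma 3,

$$M(\alpha\tau_s(j)v,t)=M(\alpha\tau_s(v),t)\qquad(j\notin F_s,\ v\in\mathcal N_j,\ t\le T).$$

Induction on $t$ then gives the following fact.

(∗) If $E(s,\alpha)$ has no flag before time $t\le T$, each normal node $j$ has view $H(\alpha\tau_s(j),t)$ at time $t$.

We claim that $E(s,\alpha)$ has no flag through time $t$ whenever $|\alpha|\le2N(T-t)$. Take a counterexample with $t$ minimal, so that a normal node $j$ flags some node $i$ at time $t$, with no earlier flag. By Property 3, choose $s'$ with $i,j\notin F_{s'}$, and put

$$\alpha'=\alpha\,\tau_s(j)\,\tau_{s'}(j)^{-1}.$$

Then $|\alpha'|\le2N(T-t+1)$. By minimality of $t$, the execution $E(s',\alpha')$ has no flag before time $t$.

Moves M1 shorten $\alpha'\tau_{s'}(j)$ to $\alpha\tau_s(j)$, through walks of length at most $|\alpha'|+N-1\le L-t-1$. By (∗) and Lemma 3, node $j$ has the same view at time $t$ in both executions. It thus flags the normal node $i$ in $E(s',\alpha')$. This contradicts soundness for $F_{s'}$ and proves the claim.

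Now take $\alpha=(r)$. The executions $E(1,\alpha)$ and $E(s_0,\alpha)$ have no flag through time $T$. The node $r$ is normal in both and has the same views $H((r),t)$.

In the first execution, $v_0$ starts at $1$ and all other nodes start at $0$. In the second, all nodes start at $0$. The averages are $1/N$ and $0$. No output of $r$ is within $1/(3N)$ of both, and its state cannot converge to both. This contradiction proves the lemma. ∎

**Theorem 3.** *Under Assumptions 1–2, the following hold for the instances of Lemma 5.*

*(a) An accountable algorithm exists if and only if $\Gamma$ is trivial. Its existence is therefore undecidable, even for five candidate coalitions, each leaving the normal nodes connected and dominating.*

*(b) If $\Gamma$ is trivial, some algorithm answers in finite time. However, for every computable $T:\mathbb N\to\mathbb N$, there is an instance with trivial $\Gamma$ on which no algorithm answers by time $T(N)$.*

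*Proof.* Suppose that $\Gamma$ is trivial. By Properties 1 and 2 and Lemma 2, all five filling lengths are finite. Let $h$ be their maximum. By Lemma 1 and Theorem 1, WCC with depth $h$ is accountable.

Choose $K$ so that, under (1), every state at time $K$ is within $1/(3N)$ of $\bar x$ for all $x(0)\in\{0,1\}^N$. If no flag is raised through time $K+h-1$, there was no violation through time $K$. Outputting $x_j(K)$ therefore answers by time $K+h-1$.

Next, the relations in (7), for any $L$, imply that $\Gamma$ is trivial. Given an edge $jv$, choose $s$ with $j\notin F_s$. Then

$$\tau_1(j)v\sim_\infty\tau_s(j)v\sim_\infty\tau_s(v)\sim_\infty\tau_1(v).$$

By induction on length, every walk from $r$ to $v$ is homotopic to $\tau_1(v)$. Hence $X$ is simply connected. Lemma 6 and the Adian–Rabin theorem now give (a).

Finally, suppose that a computable $T(N)$ sufficed for all instances with trivial $\Gamma$. Given a presentation, compute the instance, $B$ and $T(N)$, and test the finite condition (7). If $\Gamma$ is trivial, the test succeeds by Lemma 6. If the test succeeds, $\Gamma$ is trivial by the preceding paragraph. This would decide triviality, a contradiction. ∎

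**Remark 3.** Theorem 3(b) counts communication rounds. It applies to algorithms tailored to the instance and allowed unlimited local computation. On the same instances, one could collect the exact average along the tree $\tau_s$ within $N$ rounds of faithful relaying. The additional time comes entirely from having to answer correctly or name a culprit.

**Remark 4.** Table 1 compares the detection guarantees under trusted isolation. The gain of WCC costs larger messages and knowledge of the topology.

*Table 1. Comparison with two-hop detection.*

| Method | Coalitions covered | Relay depth | Scope of the converse |
|---|---|---|---|
| D-DCC [1] | No two members adjacent | 1 | None given |
| Scheme 1 of [5] | $\lambda=1$ | 1 | That scheme |
| WCC | $\lambda<\infty$ | $\lambda$ | All sound detection-based algorithms, with exact delay |

## 5 NUMERICAL EXAMPLES

We illustrate the two regimes with examples that can be computed by hand.

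### 5.1 A Coalition with Finite Filling Length

Take the octahedron on $\{1,1',2,2',3,3'\}$, in which only the pairs $i,i'$ are nonadjacent. Let nodes $1$ and $2$ be normal and the other four misbehave. The only unwitnessed edge is $1'2'$, so the conditions of [1] and [5] both fail. The moves

$$(1',2')\to(1',3,2')\to(3,2')\to(2'),$$

together with the symmetric sequence for $(2',1')$, show that $\lambda=2$.

Suppose that $1'$ misquotes $x_{2'}(0)$ at time $1$. If node $3$ also misquotes it, node $1$ flags $3$ at once. Otherwise, at time $2$ the entry $y((1',3,2');0)$ must equal the true value by Strategy I and the false value by Strategy III. Node $2$ then flags $1'$. By Theorem 2, this one-step delay is unavoidable for sound detection-based algorithms.

### 5.2 A Coalition with Infinite Filling Length

Take the cycle $1,2,3,4$ with all nonzero weights $1/3$, coalition $\{3,4\}$ and $x(0)=0$. The edge $34$ is unwitnessed and lies in no triangle, so $\lambda=\infty$.

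The classes in the proof of Theorem 2(b) form a two-way infinite path. With $a=1$, four consecutive classes start at $0$ and all others start at $1$. Both normal states follow the sequence

$$0,\quad0,\quad\tfrac19,\quad\tfrac5{27},\quad\tfrac{20}{81},\quad\dots$$

and converge to $1$, although the true average is $0$. No sound detection-based algorithm raises a flag against its version of this attack.

## 6 CONCLUSION

We have determined how far the non-adjacency assumption in the detection guarantee of [1] can be relaxed, for deterministic algorithms on known networks with reliable links and trusted isolation. For sound detection-based algorithms, the optimal exposure delay is the filling length minus one. It is finite exactly when the witnessed edges connect the network and generate the fundamental group of the clique complex. For arbitrary algorithms and five candidate coalitions, the possibility of guaranteeing the average or an exposure is undecidable, and the required time has no computable bound.

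Three questions remain. First, we do not know whether the optimal delay can be attained with short messages on the networks of Corollary 1. Second, our lower bounds do not cover randomized algorithms with a small probability of false flags. Third, link failures give a misbehaving node an excuse for missing quotations, and their effect on the exposure delay is open.

## References

[1] W. Zheng, Z. He, J. He, C. Zhao, and C. Fang. Resilient average consensus: A detection and compensation approach. arXiv:2202.10814, 2022.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, 31(4), 2013.

[3] F. Pasqualetti, A. Bicchi, and F. Bullo. Consensus computation in unreliable networks: A system theoretic approach. *IEEE Trans. Autom. Control*, 57(1), 2012.

[4] S. Sundaram and C. N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. *IEEE Trans. Autom. Control*, 56(7), 2011.

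[5] L. Yuan and H. Ishii. Secure consensus with distributed detection via two-hop communication. *Automatica*, 131, 2021. Numbering as in arXiv:2101.05087.

[6] L. Yuan and H. Ishii. Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752, 2024.

[7] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1, 1986.

[8] M. S. Khan, S. S. Naqvi, and N. H. Vaidya. Exact Byzantine consensus on undirected graphs under local broadcast model. arXiv:1903.11677, 2019.

[9] J. Chalopin, E. Godard, and A. Naudin. Anonymous graph exploration with binoculars. arXiv:1505.00599, 2015.

[10] S. M. Gersten and T. R. Riley. Filling length in finitely presentable groups. *Geometriae Dedicata*, 92, 2002.

[11] Y. Ishai, R. Ostrovsky, and V. Zikas. Secure multi-party computation with identifiable abort. In *CRYPTO*, 2014.

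[12] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Comput.*, 28(3), 1999.

[13] J. Rybicki and Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.

[14] D. M. Reznik. Constant-time solvability of locally checkable problems on trees is undecidable, and so is the solvability of synchronous Byzantine tasks with five processes. arXiv:2612.12370, 2026.

[15] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[16] M. O. Rabin. Recursive unsolvability of group theoretic problems. *Annals of Mathematics*, 67, 1958.
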